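# A Small Stein-type Discrepancy Makes a Diffusion Nearly Reversible: Sharp Rates on Path Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bleile, Lumpp and Drton proved that, for bounded elliptic coefficients, their Stein-type kernel deviation from stationarity (SKDS) is zero exactly when a diffusion is reversible with respect to the target distribution. We prove a sharp quantitative form of this theorem, for all Lipschitz coefficients and all targets with a second moment. If $\sqrt{\mathrm{SKDS}}\le\varepsilon$ for a Matérn kernel of order $\nu>1$, the diffusion can be coupled to a reversible stationary diffusion with expected uniform error $O(\varepsilon^{2/(d+2\nu+2)})$ on a fixed time interval. The error is $O(1/\sqrt{\log(1/\varepsilon)})$ for Gaussian kernels and $O(1/\log(1/\varepsilon))$ for inverse multiquadric kernels. All three rates are optimal. The supremum of the Hölder exponents over all kernels is $2/(d+4)$, and it is not attained. The bounds need no density, ellipticity or ergodicity, so they apply directly to empirical measures.

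## 1 Introduction

A stationary diffusion model describes data as the equilibrium of a stochastic differential equation (SDE) on $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1}$$
Lorch et al. (2024) fit such models to a target distribution $\mu$ by minimizing a kernel loss. Bleile et al. (2026) introduced a cheaper loss, the SKDS. Their main result (Theorem 7) is that the SKDS is zero if and only if (1) is reversible with stationary density $\mu$. Its hypotheses include a $C^1$ density of full support, a bounded drift and a bounded positive definite $\sigma\sigma^T$, both with bounded derivatives, and a reproducing kernel Hilbert space (RKHS) containing $C_c^\infty$.

That theorem does not say what a small positive loss implies, although training on samples or on several environments generally ends at a positive loss. Its hypotheses also exclude the models and the three kernels used in the same paper.

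Our main result, Theorem 6, determines what a small loss guarantees. It bounds the Wasserstein distance on path space between the solution of (1), started from $\mu$, and the set of reversible processes. The bound is uniform over the drift, the diffusion coefficient and the target. We prove matching lower bounds for Matérn kernels and for all three kernels of Bleile et al. The proof also removes the regularity hypotheses from the statement at zero loss (Proposition 7).

The closest quantitative results concern Stein discrepancies (Gorham and Mackey, 2017; Gorham et al., 2019; Kanagawa et al., 2022); see also Barp et al. (2024). They compare a measure with one fixed target, using a Stein identity and ergodicity of an associated diffusion. A learned model need not be ergodic, and the SKDS operator of a non-reversible model satisfies no Stein identity. Vayer and Gribonval (2023) bound Wasserstein distances on $\mathbb R^d$ by powers of kernel norms and show that the exponent cannot exceed $2/d$. All these results concern distributions at a single time, which do not detect irreversibility. Entropy production does detect it, but can be infinite for degenerate noise (Da Costa and Pavliotis, 2023).

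## 2 Background

We write $|\cdot|$ for the Euclidean and Frobenius norms, $B_R$ for the centered open ball of radius $R$, and $\mathcal W_1$ for the 1-Wasserstein distance. Put $w(x)=(1+|x|^2)^{1/2}$ and $a=\sigma\sigma^T$. Throughout, $b$ and $\sigma$ are Borel, and $\mu$ is a probability measure with
$$\int(|b|+|\sigma|^2)\,d\mu<\infty. \tag{2}$$

**Kernels.** We write $k\in C_b^{(n,n)}$ if $\partial_x^\alpha\partial_y^\beta k$ is bounded and continuous for $|\alpha|,|\beta|\le n$. The RKHS $\mathcal H$ then embeds continuously in $C_b^n$ (Steinwart and Christmann, 2008, Corollary 4.36). Every kernel in this paper is assumed to lie in $C_b^{(1,1)}$. Our examples are the following.

- The Matérn kernel of order $\nu>1$, whose RKHS is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm.
- The RBF kernel $e^{-|x-y|^2/2\ell^2}$, and the tilted RBF kernel obtained by dividing it by $w(x)w(y)$.
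- The IMQ kernel $1/w(x-y)$, and the IMQ+ kernel $\big(1/w(x-y)+1+\langle x,y\rangle\big)/\big(w(x)w(y)\big)$.

**Reversibility.** A continuous process $(Y_t)_{t\ge0}$ is *reversible* if $(Y_u)_{u\le t}$ and $(Y_{t-u})_{u\le t}$ have the same law for every $t$. A reversible process is stationary.

**The SKDS (Bleile et al., 2026).** The generator of (1) and the SKDS operator are
$$\mathcal Lf=\langle b,\nabla f\rangle+\tfrac12\operatorname{tr}(a\nabla^2f),\qquad \mathcal Sg=2\langle b,g\rangle+\operatorname{tr}(a\nabla g).$$
For $g\in C_b^1(\mathbb R^d,\mathbb R^d)$, put
$$J(g)=\int\mathcal Sg\,d\mu,\qquad \sqrt{\mathrm{SKDS}}=\sup_{\|g\|_{\mathcal H^d}\le1}J(g).$$
As a distribution, $J=2b\mu-\operatorname{div}(a\mu)$ is twice the probability flux. For smooth elliptic diffusions, $J=0$ is the classical detailed balance condition (Pavliotis, 2014, Proposition 4.5).

## 3 Stability of the SKDS Characterization

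Fix a time horizon $T>0$ and a bound $L>0$. Constants $c,C>0$ may change from line to line and depend only on $d,L,T$ and the kernel.

**Definition 1 (Distance to reversibility).** Let $b,\sigma$ be Lipschitz, and let $X$ solve (1) with $X_0\sim\mu$. Define
$$\Delta_T(b,\sigma,\mu)=\inf\ \mathbb E\sup_{t\le T}|X_t-Y_t|,$$
where the infimum runs over all reversible processes $Y$ and all couplings of $X$ and $Y$.

If $t\le T$ and $F$ is 1-Lipschitz on $C([0,t],\mathbb R^d)$, comparison with $Y$ gives
$$\big|\mathbb EF\big((X_u)_{u\le t}\big)-\mathbb EF\big((X_{t-u})_{u\le t}\big)\big|\le2\Delta_T. \tag{3}$$
In particular $\mathcal W_1(\mu,\operatorname{Law}X_t)\le2\Delta_T$, so $\Delta_T$ controls the failure of stationarity as well. By (3) and the Markov property, $\Delta_T=0$ if and only if $X$ is reversible.

**Definition 2 (Modulus of a kernel).** Let $\mathcal M_L$ be the set of triples $(b,\sigma,\mu)$ such that $b$ and $\sigma$ are $L$-Lipschitz, $|b(0)|,|\sigma(0)|\le L$, and $\int|x|^2d\mu\le L^2$. Define
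$$\Omega_k(\varepsilon)=\sup\big\{\Delta_T(b,\sigma,\mu):\ (b,\sigma,\mu)\in\mathcal M_L,\ \sqrt{\mathrm{SKDS}}\le\varepsilon\big\}.$$

The class $\mathcal M_L$ allows unbounded coefficients, degenerate noise and discrete targets. On it, $\mathbb E\sup_{t\le T}|X_t|^2\le C$, and taking $Y=0$ shows $\Delta_T\le C$.

A positive loss can be unavoidable even with unlimited data.

**Example 3 (Two environments).** Consider a model with continuous drift and constant, invertible, diagonal $\sigma$. For a positive $C^1$ density $\mu$, zero flux means $\partial_i\log\mu=2b_i/a_{ii}$ for all $i$. An intervention on $x_j$ leaves $b_i$ and $a_{ii}$ unchanged for $i\ne j$. So the flux can vanish both before and after the intervention only if the conditional law of the other variables given $x_j$ is unchanged.

Now let the data come from the stationary law of
$$dX^1=-X^1dt+dW^1,\qquad dX^2=(X^1-X^2+\delta)\,dt+dW^2.$$
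Here $\mathbb E[X^1\mid X^2]=(X^2-\delta)/3$ depends on the shift $\delta$. Hence no model of the above form has zero flux for two different shifts.

### 3.1 Reversible Approximation

Fix an even, strictly positive Schwartz probability density $\rho$ whose Fourier transform is supported in $B_1$ (see Section A.1), and let $Z\sim\rho$. For $0<h\le1$ and $v\in\{1,w\}$, define
$$\Phi_z(x)=x+hv(x)z,\qquad \mathcal P_hg(x)=\mathbb E\big[\nabla\Phi_Z(x)^Tg(\Phi_Z(x))\big].$$
Let $\mathcal G_h$ be the set of $g\in C_c^\infty(B_{1/h},\mathbb R^d)$ with $|g|\le1$.

**Lemma 4 (Reversible approximation).** *Let $(b,\sigma,\mu)\in\mathcal M_L$. There is a reversible diffusion $Y$, with smooth elliptic coefficients and a smooth positive stationary density, that can be coupled to $X$ so that*
$$\mathbb E\sup_{t\le T}|X_t-Y_t|\le C\Big(h+\sup_{g\in\mathcal G_h}J(\mathcal P_hg)\Big).$$

All proofs are in Section B. To construct $Y$, we push the model forward by the random map $\Phi_Z$ and remove the remaining flux from its drift. With $v=w$ the smoothing scale grows with $|x|$. This is what gives the sharp Matérn exponent under a second moment alone.

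Several ingredients are borrowed. Smoothing coefficients by conditional expectation comes from proofs of the superposition principle (Figalli, 2008; Trevisan, 2016). The tails of $Y$ are controlled by the decomposition of Lyons and Zheng (1988). Kanagawa et al. (2022) use band-limited approximation for Stein discrepancies. Li and Luo (2017) and Li and Mu (2026) use couplings of SDEs to compare solutions of two Fokker–Planck equations.

### 3.2 Properties

We begin with the easier direction: a nearly reversible model has small loss.

**Proposition 5 (Upper bound on the SKDS).** *Let $k\in C_b^{(2,2)}$ and $(b,\sigma,\mu)\in\mathcal M_L$ with $\int|x|^3d\mu\le L^3$. Then $\sqrt{\mathrm{SKDS}}\le C\Delta_T^{1/3}$.*

The main theorem gives the other direction. We write $\asymp$ for two-sided bounds up to constants.

**Theorem 6 (SKDS controls the distance to reversibility).** *The following hold in every dimension $d\ge1$ as $\varepsilon\downarrow0$.*

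*(a) For the Matérn kernel of order $\nu>1$,*
$$\Omega_k(\varepsilon)\asymp\varepsilon^{2/(d+2\nu+2)}.$$

*(b) For the RBF and tilted RBF kernels, $\Omega_k(\varepsilon)\asymp(\log(1/\varepsilon))^{-1/2}$.*

*(c) For the IMQ and IMQ+ kernels, $\Omega_k(\varepsilon)\asymp(\log(1/\varepsilon))^{-1}$.*

*(d) For every kernel with $C_c^\infty\subseteq\mathcal H$, $\Omega_k(\varepsilon)\to0$.*

*(e) For every kernel, $\Omega_k(\varepsilon)/\varepsilon^{2/(d+4)}\to\infty$.*

*The lower bounds hold already for models in which $\mu$ has a smooth positive density, $b\in C_b^\infty$, and $\sigma$ is a positive multiple of $I_d$. For $d\ge2$ one may also require that $\mu$ be exactly stationary.*

The last sentence shows that the rates cannot be improved even when the stationary distribution is fitted perfectly. Letting $\nu\downarrow1$ in (a) and comparing with (e) shows that $2/(d+4)$ is the supremum of the achievable Hölder exponents and that no kernel attains it.

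At zero loss, the construction needs neither Lipschitz continuity nor moments.

**Proposition 7 (Zero loss).** *Assume only (2), and let $k$ be any kernel from Theorem 6(a)–(d). Then $\mathrm{SKDS}=0$ if and only if (1) has a reversible weak solution with $X_0\sim\mu$.*

Under the hypotheses of Bleile et al. (2026, Theorem 7), solutions of (1) are unique in law, so their theorem is a special case. Proposition 7 is a by-product, obtained by the usual limiting argument for superposition principles. The main contribution is Theorem 6.

## 4 Learning Stationary Diffusions at Positive Loss

Let $\mu_N$ be the empirical measure of $x_1,\dots,x_N$, and let $r_x\in\mathcal H^d$ represent the functional $g\mapsto\mathcal Sg(x)$. The SKDS with target $\mu_N$ is
$$V_N(b,\sigma)=\frac1{N^2}\sum_{i,j}\langle r_{x_i},r_{x_j}\rangle_{\mathcal H^d}.$$
The summand is the closed-form expression $\mathcal S_1\mathcal S_2K(x_i,x_j)$ of Bleile et al. Since Theorem 6 allows discrete targets, it turns this training loss into an error bound.

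**Corollary 8 (Guarantees from the training loss).**

*(i) If $(b,\sigma,\mu)$ and $(b,\sigma,\mu_N)$ lie in $\mathcal M_L$, then*
$$\Delta_T(b,\sigma,\mu)\le\Omega_k\big(\sqrt{V_N(b,\sigma)}\big)+C\,\mathcal W_1(\mu,\mu_N).$$

*(ii) If in addition (1) has a stationary law $p$ with finite first moment and $\mathcal W_1(\operatorname{Law}X_T,p)\le\frac12\mathcal W_1(\mu,p)$, then $\mathcal W_1(\mu,p)\le4\Delta_T(b,\sigma,\mu)$.*

*(iii) Let the sample be i.i.d. from $\mu$, with $\int|x|^2d\mu<L^2$ and $\int|x|^4d\mu<\infty$. Let $(b_N,\sigma_N)$ minimize $V_N$ over a family of coefficients that obey the bounds in Definition 2. If the family contains a model that is reversible for $\mu$, and $k$ is Matérn of order $\nu>1$, then*
$$\Delta_T(b_N,\sigma_N,\mu)=O_P\big(N^{-1/(d+2\nu+2)}\big).$$

Part (i) is deterministic, so it covers data-dependent models without a complexity term. In joint training it applies to each environment, whether or not a reversible fit exists. The contraction in (ii) holds for a stable linear drift and constant $\sigma$ once $T$ is large enough.

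## 5 Conclusion

A small SKDS places the whole path of a Lipschitz diffusion near a reversible stationary diffusion. The guarantee is polynomial for Matérn kernels and only logarithmic for the analytic kernels considered here.

The rates are worst-case rates over $\mathcal M_L$, and the extremal models have small noise. We do not determine the rates for uniformly elliptic or parametric subclasses. Nor do we claim that the exponents in Proposition 5 and Corollary 8(iii) are optimal.

# Supplementary Materials

## A Additional Background

### A.1 Kernel Theory

Let $k_0(x,y)=\int e^{i\langle\theta,x-y\rangle}\lambda(\theta)\,d\theta$ with $\lambda$ even and positive. Its RKHS $\mathcal H_0$ consists of the real functions
$$f(x)=\int e^{i\langle\theta,x\rangle}F(\theta)\,d\theta\quad\text{with}\quad\|f\|_{\mathcal H_0}^2=\int\frac{|F|^2}{\lambda}<\infty. \tag{4}$$
Put $\kappa(r)=\inf_{|\theta|\le r}\lambda(\theta)$. If $f\in L^2$ has Fourier transform supported in $\overline B_r$, Plancherel's theorem gives
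$$\|f\|_{\mathcal H_0}\le C\kappa(r)^{-1/2}\|f\|_{L^2}. \tag{5}$$

By the sum and multiplication rules for kernels (Aronszajn, 1950), the RKHS of the tilted RBF kernel is $\{f_0/w:f_0\in\mathcal H_0\}$, with the norm of $f_0$. The RKHS of IMQ+ consists of the functions $(f_0+\alpha_0+\langle\alpha,x\rangle)/w$. The squared norm is the minimum of $\|f_0\|_{\mathcal H_0}^2+\alpha_0^2+|\alpha|^2$ over such representations. Here $k_0$ is the RBF or the IMQ kernel, respectively. We call these two kernels *tilted*.

For the RBF kernel, $\lambda$ is Gaussian, so $\kappa(r)\ge ce^{-Cr^2}$. For the IMQ kernel, the identity $1/w(x)=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t-t|x|^2}dt$ gives
$$\lambda(\theta)=c\int_0^\infty t^{-(d+1)/2}e^{-t-|\theta|^2/4t}\,dt,\qquad \int e^{\langle u,\theta\rangle}\lambda(\theta)\,d\theta=(1-|u|^2)^{-1/2}\quad(|u|<1). \tag{6}$$
Restricting the first integral to $[r,r+1]$ shows $\kappa(r)\ge ce^{-2r}$ for $r\ge1$.

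To construct $\rho$, take a real even function $\phi$ with $\int\phi^2=1$ whose Fourier transform lies in $C_c^\infty(B_{1/2})$. Since $\phi$ is analytic, $\phi^2>0$ almost everywhere. Then $\rho=\phi^2*\phi^2$ has the required properties.

### A.2 Stochastic Differential Equations

The next two lemmas are standard, and we include proofs for completeness.

**Lemma 9.** *Let $m$ be a smooth positive probability density. Let $\hat a$ be smooth and positive definite, with $I=\int\operatorname{tr}(\hat a)\,m<\infty$. The diffusion $Y$ with covariance $\hat a$, drift $\hat b=\operatorname{div}(m\hat a)/2m$ and $Y_0\sim m$ does not explode and is reversible. Moreover, $\mathbb E\sup_{t\le T}|Y_t-Y_0|^2\le7TI$.*

*Proof.* The generator is $f\mapsto\operatorname{div}(m\hat a\nabla f)/2m$. On a ball it is smooth and uniformly elliptic. The semigroup $P^n_t$ of the process killed on leaving $B_n$ is therefore generated by the self-adjoint Dirichlet realization of this operator in $L^2(B_n,m)$; see Fukushima et al. (2011).

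Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi_n=\chi(\cdot/n)$. The spectral theorem and $e^{-u}\ge1-u$ give
$$\mathbb P(Y\text{ stays in }B_n\text{ until }t)\ge\int\chi_n\,P_t^n\chi_n\,m\ge\int\chi_n^2\,m-\frac t2\int\langle\hat a\nabla\chi_n,\nabla\chi_n\rangle\,m\longrightarrow1.$$
So there is no explosion. The semigroup $\lim_nP^n_t$ of $Y$ is $m$-symmetric, and the Markov property gives reversibility.

Let $M_t=Y_t-Y_0-\int_0^t\hat b(Y_u)\,du$. This is a martingale with $\mathbb E|M_T|^2=TI$. Let $M'$ be the same functional of the reversed path $(Y_{T-t})_{t\le T}$, so that $M'$ has the law of $M$. Substitution gives the Lyons–Zheng identity
$$2(Y_t-Y_0)=M_t-M'_T+M'_{T-t}.$$
By Doob's inequality, the supremum of the right side has $L^2$ norm at most $5\sqrt{TI}$. ∎

**Lemma 10.** *Let $b,\sigma$ be $L$-Lipschitz, let $X$ solve (1), and let $Y$ be continuous and adapted. Assume that both processes have integrable suprema on $[0,T]$. Put*
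$$\mathcal E_t=Y_t-X_0-\int_0^tb(Y_u)\,du-\int_0^t\sigma(Y_u)\,dW_u.$$
*For every stopping time $\tau$,*
$$\mathbb E\sup_{t\le T\wedge\tau}|X_t-Y_t|\le C\,\mathbb E\sup_{t\le T\wedge\tau}|\mathcal E_t|.$$

*Proof.* Let $D_t=\sup_{u\le t\wedge\tau}|X_u-Y_u|$, and let $e$ be the expectation on the right. The Burkholder–Davis–Gundy inequality gives
$$\mathbb ED_t\le e+L\int_0^t\mathbb ED_u\,du+C\,\mathbb E\Big(D_t\int_0^tD_u\,du\Big)^{1/2}\le e+\tfrac12\mathbb ED_t+C\int_0^t\mathbb ED_u\,du.$$
Now apply Gronwall's lemma. ∎

## B Proofs

### B.1 Proof of Lemma 4

When $v=1$, Steps 1–3 use only (2). This will be needed in Section B.4.

**Step 1: smoothing the model.** Let $\xi\sim\mu$ be independent of $Z$, and put
$$\zeta=\Phi_Z(\xi),\qquad b_*=b(\xi)+h\,\mathcal Lv(\xi)\,Z,\qquad \sigma_*=\big(I_d+hZ\nabla v(\xi)^T\big)\sigma(\xi).$$
Thus $b_*=\mathcal L\Phi_Z(\xi)$ and $\sigma_*=\nabla\Phi_Z(\xi)\sigma(\xi)$. The density of $\zeta$ is
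$$m(y)=\int(hv(x))^{-d}\rho\Big(\frac{y-x}{hv(x)}\Big)\mu(dx).$$
It is positive. Since $v\ge1$, it is smooth and satisfies $\int|\nabla m|\le C/h$.

Let $\bar b(y),\bar\sigma(y),\bar a(y)$ be the conditional expectations of $b_*,\sigma_*,\sigma_*\sigma_*^T$ given $\zeta=y$. The entries of $m\bar b,m\bar\sigma,m\bar a$ are finite sums of integrals like the one defining $m$. In these integrals, $\rho$ is multiplied by a polynomial and $\mu$ by an integrable function. Hence $\bar b,\bar\sigma,\bar a$ are smooth.

**Step 2: the smoothed flux.** For $g\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ and fixed $z$, the chain rule gives
$$\mathcal S\big[\nabla\Phi_z^T\,(g\circ\Phi_z)\big]=2\langle\mathcal L\Phi_z,g\circ\Phi_z\rangle+\operatorname{tr}\big(\nabla\Phi_z\,a\,\nabla\Phi_z^T\,(\nabla g)\circ\Phi_z\big).$$
The field in square brackets has $C_b^1$ norm $O(1+|z|^2)$, so we may average over $Z$ and $\xi$. Integration by parts then yields
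$$J(\mathcal P_hg)=\int\big(2\langle\bar b,g\rangle+\operatorname{tr}(\bar a\nabla g)\big)m=\int\langle J_h,g\rangle,\qquad J_h:=2m\bar b-\operatorname{div}(m\bar a). \tag{7}$$
Consequently,
$$\eta:=\sup_{g\in\mathcal G_h}J(\mathcal P_hg)=\int_{B_{1/h}}|J_h|.$$

**Step 3: the reversible diffusion.** Define
$$\hat a=\bar a+h^2I_d,\qquad \hat b=\frac{\operatorname{div}(m\hat a)}{2m}=\bar b-\frac{J_h}{2m}+\frac{h^2\nabla m}{2m}. \tag{8}$$
Conditional Jensen's inequality gives $\hat a-\bar\sigma\bar\sigma^T\succeq h^2I_d$, so $\Gamma=(\hat a-\bar\sigma\bar\sigma^T)^{1/2}$ is smooth. Take independent Brownian motions $W,W'$, independent of $(\xi,Z)$, and solve
$$dY_t=\hat b(Y_t)\,dt+\bar\sigma(Y_t)\,dW_t+\Gamma(Y_t)\,dW'_t,\qquad Y_0=\zeta.$$
This diffusion has covariance $\hat a$, and $\int\operatorname{tr}(\hat a)\,m=\mathbb E|\sigma_*|^2+dh^2<\infty$. By Lemma 9, $Y$ is reversible with marginal density $m$.

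**Step 4: the coupling error.** Let $X$ solve (1) with the same $W$ and with $X_0=\xi$. On $\mathcal M_L$ we have $|b|+|\sigma|\le Cw$. Also $|\nabla v|\le1$ and $|\nabla^2v|\le C/w$, so $|\mathcal Lv|\le Cw$. Together with the Lipschitz bounds, this gives
$$|\zeta-\xi|+|b_*-b(\zeta)|+|\sigma_*-\sigma(\zeta)|\le Ch\,w(\xi)|Z|.$$
The right side has $L^2$ norm at most $Ch$. From (8) we obtain
$$\int_{B_{1/h}}|\hat b-b|\,m\le\mathbb E|b_*-b(\zeta)|+\frac\eta2+\frac{h^2}2\int|\nabla m|\le Ch+\frac\eta2. \tag{9}$$
Since $|\Gamma|^2=\operatorname{tr}\bar a-|\bar\sigma|^2+dh^2$, we also have
$$\int\big(|\bar\sigma-\sigma|^2+|\Gamma|^2\big)m=\mathbb E|\sigma_*-\sigma(\zeta)|^2+dh^2\le Ch^2. \tag{10}$$

The residual in Lemma 10 is
$$\mathcal E_t=\zeta-\xi+\int_0^t(\hat b-b)(Y_u)\,du+\int_0^t(\bar\sigma-\sigma)(Y_u)\,dW_u+\int_0^t\Gamma(Y_u)\,dW'_u.$$
Let $\tau=\inf\{t:|Y_t|\ge1/h\}$. Because $Y_u\sim m$ for all $u$, estimates (9) and (10) and Doob's inequality give $\mathbb E\sup_{t\le T\wedge\tau}|\mathcal E_t|\le C(h+\eta)$. By Lemma 10,
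$$\mathbb E\sup_{t\le T\wedge\tau}|X_t-Y_t|\le C(h+\eta).$$

Lemma 9 also gives $\mathbb E\sup_{t\le T}|Y_t|^2\le C$, and hence $\mathbb P(\tau\le T)\le Ch^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbf 1_{\tau\le T}\sup_{t\le T}|X_t-Y_t|\Big]\le Ch.$$
Adding the last two bounds proves the lemma. ∎

### B.2 Proof of Proposition 5

Let $\|g\|_{\mathcal H^d}\le1$, so that $\|g\|_{C_b^2}\le C$. Define
$$F(x,y)=\Big\langle g(x)+g(y),\ \frac{y-x}{\max(1,|y-x|)}\Big\rangle.$$
This function is antisymmetric and $C$-Lipschitz. By (3), $|\mathbb EF(X_0,X_t)|\le C\Delta_T$ for $t\le T$. Moreover,
$$\big|F(x,x+\delta)-2\langle g(x),\delta\rangle-\langle\nabla g(x)\delta,\delta\rangle\big|\le C|\delta|^3.$$
For $|\delta|\le1$ this is Taylor's theorem, and for $|\delta|>1$ each term is $O(|\delta|^2)$.

Put $\delta=X_t-X_0=t\,b(X_0)+\sigma(X_0)W_t+R$. The standard moment bounds for Lipschitz SDEs give
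$$\mathbb E[|\delta|^3\mid X_0]\le Ct^{3/2}w^3,\qquad \mathbb E[|R|^2\mid X_0]\le Ct^2w^2,\qquad |\mathbb E[R\mid X_0]|\le Ct^{3/2}w,$$
where $w=w(X_0)$. So the conditional means of $\delta$ and $\delta\delta^T$ are $t\,b(X_0)$ and $t\,a(X_0)$, up to $O(t^{3/2}w^2)$. It follows that $|\mathbb EF(X_0,X_t)-tJ(g)|\le Ct^{3/2}$, and therefore
$$|J(g)|\le C\big(\Delta_T/t+\sqrt t\big),\qquad 0<t\le T.$$
Take $t=c\Delta_T^{2/3}$, which is at most $T$ for small $c$. If $\Delta_T=0$, let $t\downarrow0$. ∎

### B.3 Proof of Theorem 6

#### Upper bounds

Let $(b,\sigma,\mu)\in\mathcal M_L$ with $\sqrt{\mathrm{SKDS}}\le\varepsilon$. For any field $G$ in the respective space,
$$|J(G)|\le\varepsilon\|G\|_{\mathcal H^d},\qquad |J(G)|\le C\|G\|_{C_b^1}. \tag{11}$$
By Lemma 4, it suffices to bound $J(G)$ for $G=\mathcal P_hg$ with $g\in\mathcal G_h$.

**Part (a).** Take $v=w$ and $s=\nu+d/2$. We claim that
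$$\|G\|_{H^s}\le Ch^{-s}. \tag{12}$$
Given (12), we obtain $\Delta_T\le C(h+\varepsilon h^{-s})$. The choice $h=\varepsilon^{1/(s+1)}$ gives the stated bound, since $1/(s+1)=2/(d+2\nu+2)$.

To prove (12), let $f$ be a component of $g$. For a Schwartz function $\psi$, put
$$U_\psi(x)=\int f(x+hw(x)z)\psi(z)\,dz=\int f(y)\,(hw(x))^{-d}\psi\Big(\frac{y-x}{hw(x)}\Big)dy.$$
Then $|U_\psi|\le\|\psi\|_{L^1}$. Differentiating the second expression gives
$$\partial_iU_\psi=-\frac1{hw}U_{\partial_i\psi}-\frac{\partial_iw}{w}U_{\operatorname{div}(z\psi)}.$$
The derivatives of order $n$ of $1/w$ and of $\partial_iw/w$ are $O(w^{-1-n})$. By induction,
$$|\partial^\alpha U_\psi|\le C_{\alpha,\psi}(hw)^{-|\alpha|}.$$

For the $L^2$ norm, let $|x|\ge2/h$ and $|y|\le1/h$. Then $|y-x|\ge w(x)/3$, so the argument of $\psi$ has norm at least $1/(3h)$, and there $|\psi|\le C_\psi h^d$. The support of $f$ has volume at most $Ch^{-d}$, so $|U_\psi(x)|\le C_\psi(hw(x))^{-d}$. Integrating separately over $B_{2/h}$ and its complement gives $\|U_\psi\|_{L^2}\le C_\psi h^{-d/2}$.

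Indicating the choice of $f$ by a superscript, we have
$$G_i=U^{g_i}_\rho+h\,\partial_iw\sum_jU^{g_j}_{z_j\rho}.$$
Since $|\partial^\alpha\partial_iw|\le C_\alpha w^{-|\alpha|}$, it follows that
$$\|G\|_{L^2}\le Ch^{-d/2},\qquad |\partial^\alpha G|\le C_\alpha(hw)^{-|\alpha|}.$$
For integers $n>d/2$ we have $w^{-n}\in L^2$, so the homogeneous Sobolev norm satisfies $\|G\|_{\dot H^n}\le C_nh^{-n}$. As $\nu>1$, we have $\lfloor s\rfloor>d/2$. Interpolation between $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ gives $\|G\|_{\dot H^s}\le Ch^{-s}$. With the $L^2$ bound, this proves (12).

**Parts (b) and (c).** Take $v=1$. Then $G=\mathbb E\,g(\cdot+hZ)$ is a Schwartz function whose Fourier transform is supported in $\overline B_{1/h}$. Differentiating $\rho$ and using Minkowski's inequality give, respectively,
$$\|G\|_{C_b^1}\le C/h,\qquad \|wG\|_{L^2}\le Ch^{-1-d/2}.$$
For the RBF and IMQ kernels, (5) applies to $G$ directly.

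For the tilted kernels, put $\tilde w=\mathbb E\,w(\cdot+hZ)$ and $\tilde G=\tilde wG/w$. The distributional Fourier transform of $\tilde w$ is supported in $\overline B_{1/h}$, so that of $\tilde wG$ is supported in $\overline B_{2/h}$. Since $\tilde w\le Cw$, estimate (5) yields
$$\|\tilde G\|_{\mathcal H^d}\le C\kappa(2/h)^{-1/2}h^{-1-d/2}.$$
The second and third derivatives of $w$ are bounded and $\mathbb EZ=0$. Hence $\|\tilde w-w\|_{C_b^1}\le Ch^2$ and $\|G-\tilde G\|_{C_b^1}\le Ch$.

For all four kernels, (11) and Lemma 4 now give
$$\Delta_T\le C\big(h+\varepsilon\,h^{-1-d/2}\kappa(2/h)^{-1/2}\big).$$
Take $h=A(\log(1/\varepsilon))^{-1/2}$ in (b) and $h=A(\log(1/\varepsilon))^{-1}$ in (c). For a large enough constant $A$, Section A.1 gives $\kappa(2/h)^{-1/2}\le C\varepsilon^{-1/2}$. The second term is then $o(h)$.

**Part (d).** Take $v=1$ and fix $h$. The fields in $\mathcal P_h\mathcal G_h$ are bounded in $C_b^2$. They and their gradients tend to zero at infinity, uniformly over the family. By the Arzelà–Ascoli theorem, the family has a finite $h$-net in the $C_b^1$ norm whose elements lie in $C_c^\infty$. By (11), $|J(G)|\le Ch+C_h\varepsilon$, where $C_h$ is the largest RKHS norm in the net. Hence $\limsup_{\varepsilon\downarrow0}\Omega_k(\varepsilon)\le Ch$ for every $h$.

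#### Lower bounds

Let $\varphi(x)=w(x)^qe^{-|x|^2}$. We take $q=3$ for the tilted kernels in (b) and (c), and $q=0$ in all other cases. Define
$$\beta(\omega)=\max_j\sup_{\|f\|_{\mathcal H}\le1}\Big|\int e^{i\langle\omega,x\rangle}\varphi(x)\,\partial_jf(x)\,dx\Big|.$$

**Lemma 11 (Oscillating flux).** *For every $\omega\in\mathbb R^d$ with $r=|\omega|$ sufficiently large, there is a model in $\mathcal M_L$ with*
$$\sqrt{\mathrm{SKDS}}\le Cr^{-2}\beta(\omega),\qquad \Delta_T\ge c/r.$$
*It has the additional properties listed at the end of Theorem 6.*

*Proof.* Let $\mu$ have density $p(x)\propto w(x/\ell_0)^{-d-3}$, where $\ell_0$ is chosen so that $\int|x|^2d\mu\le L^2$. Then $\nabla\log p\in C_b^\infty$, and $\varphi/p$ is a Schwartz function.

If $d=1$, put $Q=1$. If $d\ge2$, take a unit vector $u\perp\omega$ and put $Q=(u\omega^T-\omega u^T)/r$. In both cases $|Q|\le\sqrt2$ and $|Q\omega|=r$. Define
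$$\psi=r^{-2}\varphi\sin\langle\omega,\cdot\rangle,\qquad \sigma=r^{-2}I_d,\qquad b=\frac{r^{-4}\nabla p+\gamma Q\nabla\psi}{2p}.$$
The field $\nabla\psi/p$ and its gradient are bounded uniformly in $r\ge1$. So the model lies in $\mathcal M_L$ for a small fixed $\gamma>0$ and all large $r$.

Integration by parts gives
$$J(g)=\gamma\int\langle Q\nabla\psi,g\rangle=-\gamma\sum_{i,j}Q_{ij}\int\psi\,\partial_jg_i.$$
This proves the bound on the SKDS.

For $d\ge2$ the matrix $Q$ is skew-symmetric, so $2\int\mathcal Lf\,d\mu=J(\nabla f)=0$ for $f\in C_c^\infty$. Under (2), this identity implies that (1) has a weak solution with all marginals equal to $\mu$ (Trevisan, 2016, Theorem 2.5). By uniqueness in law, $\mu$ is stationary.

It remains to bound $\Delta_T$. Put $\alpha=\int|b|\,d\mu$. From $|\cos|\ge\cos^2$ and the Riemann–Lebesgue lemma,
$$\alpha\ge\frac\gamma{2r}\int\varphi(x)\,|\cos\langle\omega,x\rangle|\,dx-Cr^{-2}\ge c/r.$$
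Let $t=\min(T,1/(4L))$, $n=r^{-2}\sqrt{d\,t}$ and $F(x,y)=|y-x-t\,b(x)|$. Gronwall's lemma gives
$$\sup_{t'\le t}\mathbb E|X_{t'}-X_0|\le\delta:=e^{1/4}(t\alpha+n).$$
Hence $\mathbb EF(X_0,X_t)\le Lt\delta+n$. By the triangle inequality,
$$F(x,y)+F(y,x)\ge t|b(x)+b(y)|\ge2t|b(x)|-Lt|y-x|.$$
Since $3Lt\,e^{1/4}<1$, these bounds imply
$$\mathbb EF(X_t,X_0)-\mathbb EF(X_0,X_t)\ge2t\alpha-3Lt\delta-2n\ge t\alpha-3n\ge c/r.$$
As a function of the path, $F(X_0,X_t)$ is 3-Lipschitz. By (3), the left side is at most $6\Delta_T$. ∎

We now estimate $\beta$ for each kernel.

**Part (a).** Sobolev duality and Peetre's inequality give
$$\beta(\omega)\le C\|e^{i\langle\omega,\cdot\rangle}\varphi\|_{H^{1-s}}\le Cr^{1-s}.$$
Thus $\sqrt{\mathrm{SKDS}}\le Cr^{-s-1}$. Taking $r=(C/\varepsilon)^{1/(s+1)}$ gives $\Omega_k(\varepsilon)\ge c\,\varepsilon^{1/(s+1)}$.

**Parts (b) and (c).** Take $\omega=re_1$, and for $y>0$ put
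$$\Lambda(y)^2=\int w(\theta)^2e^{2y|\theta_1|}\lambda(\theta)\,d\theta.$$
Suppose $\Lambda(y)<\infty$ and $\|f_0\|_{\mathcal H_0}\le1$. By (4) and the Cauchy–Schwarz inequality, $f_0$ and $\nabla f_0$ extend holomorphically in $x_1$ to the strip $|\operatorname{Im}x_1|<y$. The extensions are continuous up to the boundary and bounded by $\Lambda(y)$.

For a tilted kernel, a function in the unit ball has the form $f=f_1/w$. Here $f_1$ is such an $f_0$ plus an affine function with coefficients bounded by one. Then
$$\varphi\,\partial_jf=e^{-|x|^2}\big((1+|x|^2)\,\partial_jf_1-x_jf_1\big),$$
which extends to the same strip. For all four kernels we may therefore shift the contour from $x_1$ to $x_1+iy$, obtaining
$$\beta(re_1)\le C\Lambda(y)\,e^{2y^2-ry}.$$

In (b) we have $\Lambda(y)\le Ce^{Cy^2}$. Taking $y$ to be a small multiple of $r$ gives $\beta\le Ce^{-cr^2}$. In (c), formula (6) shows $\Lambda(1/4)<\infty$, so $\beta\le Ce^{-r/4}$. The lower bounds follow from Lemma 11 with $r=C\sqrt{\log(1/\varepsilon)}$ and $r=C\log(1/\varepsilon)$, respectively.

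**Part (e).** Since $k$ is continuous, $\mathcal H$ has a countable orthonormal basis $(f_l)$. The sum $\sum_l|\partial_jf_l(x)|^2$ is the squared norm of the functional $f\mapsto\partial_jf(x)$, so it is bounded in $x$. By Plancherel's theorem,
$$\int\beta^2\,d\omega\le\sum_{j,l}\int\Big|\int e^{i\langle\omega,x\rangle}\varphi\,\partial_jf_l\,dx\Big|^2d\omega=(2\pi)^d\int\varphi^2\sum_{j,l}|\partial_jf_l|^2<\infty.$$
The shell $R\le|\omega|\le2R$ has volume $cR^d$. It therefore contains a point with $\beta(\omega)=o(R^{-d/2})$ as $R\to\infty$. For that point, Lemma 11 gives a model with
$$\sqrt{\mathrm{SKDS}}=o\big(R^{-(d+4)/2}\big),\qquad \Delta_T\ge c/R.$$
Fix $A>0$ and take $R=\varepsilon^{-2/(d+4)}/A$. Then $\sqrt{\mathrm{SKDS}}=o(\varepsilon)$, so $\Omega_k(\varepsilon)\ge cA\,\varepsilon^{2/(d+4)}$ for all small $\varepsilon$. Since $A$ is arbitrary, this proves (e) and completes the proof of the theorem. ∎

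### B.4 Proof of Proposition 7

We first show that $\mathrm{SKDS}=0$ is equivalent to $J=0$ on $C_b^1$. Every $g\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ is a $C_b^1$ limit of elements of $\mathcal H^d$. In cases (a) and (d), $g$ itself belongs to $\mathcal H^d$. In cases (b) and (c), by (5) we may use $\mathbb E\,g(\cdot+hZ)$, or $w^{-1}\mathbb E\,(wg)(\cdot+hZ)$ for the tilted kernels. So $\mathrm{SKDS}=0$ implies $J=0$ on $C_c^\infty$. This extends to $C_b^1$ by cutoff, mollification and dominated convergence. The converse is immediate.

**"⇐".** Let $X$ be a reversible solution, and let $u,f\in C_c^\infty$. Itô's formula and reversibility give
$$\frac1t\mathbb E\big[u(X_0)(f(X_t)-f(X_0))\big]=\frac1t\int_0^t\mathbb E\big[u(X_r)\,\mathcal Lf(X_0)\big]dr\longrightarrow\int u\,\mathcal Lf\,d\mu$$
as $t\downarrow0$. The left side is symmetric in $u$ and $f$, so the limit is too. Stationarity gives $\int\mathcal L(uf)\,d\mu=0$. Since
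$$\mathcal S(u\nabla f)=\mathcal L(uf)+u\,\mathcal Lf-f\,\mathcal Lu,$$
we obtain $J(u\nabla f)=0$. Choosing $f=x_i$ near the support of $u$ shows that $J=0$ on $C_c^\infty$, and hence on $C_b^1$.

**"⇒".** Perform Steps 1–3 of Section B.1 with $v=1$, along a sequence $h\to0$. Denote the resulting process by $Y^h$ and its generator by $\mathcal L_h$. By (7), $J_h=0$. By (8),
$$\hat b(\zeta)-\mathbb E[b(\xi)\mid\zeta]\to0,\qquad \hat a(\zeta)-\mathbb E[a(\xi)\mid\zeta]\to0\qquad\text{in }L^1. \tag{13}$$
Put $H=|\hat b|+|\hat a|$. By (13), the variables $H(\zeta)$ are uniformly integrable. For any $t,\delta,R>0$, stationarity gives
$$\mathbb E\sup_{u\le t}\int_u^{u+\delta}H(Y^h_r)\,dr\le\delta R+(t+\delta)\,\mathbb E\big[H(\zeta)\mathbf 1_{H(\zeta)>R}\big].$$
So the drift parts and the quadratic variations of $Y^h$ are tight as continuous processes. Each coordinate of the martingale part is a time-changed Brownian motion, so these parts are tight too. Since $\zeta\to\xi$, a subsequence of $Y^h$ converges in law to a continuous process $X$. The limit is reversible and has marginal $\mu$.

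Let $f\in C_c^\infty$, and let $\phi$ be bounded and continuous. By (13), conditional Jensen's inequality and dominated convergence,
$$\limsup_{h\to0}\mathbb E\,|\mathcal L_hf(\zeta)-\phi(\zeta)|\le\|\mathcal Lf-\phi\|_{L^1(\mu)}.$$
Let $\Psi$ be a continuous function of the path up to time $u\le t$, with $|\Psi|\le1$. In the martingale identity for $Y^h$, replace $\mathcal L_hf$ by $\phi$, pass to the limit, and then replace $\phi$ by $\mathcal Lf$. This gives
$$\Big|\mathbb E\Big[\Psi(X)\Big(f(X_t)-f(X_u)-\int_u^t\mathcal Lf(X_r)\,dr\Big)\Big]\Big|\le2(t-u)\|\mathcal Lf-\phi\|_{L^1(\mu)}.$$
The right side can be made arbitrarily small. Thus $X$ solves the martingale problem for $\mathcal L$. By (2), it is a weak solution of (1) on an extension of the probability space. ∎

### B.5 Proof of Corollary 8

(i) By Definition 2, $\Delta_T(b,\sigma,\mu_N)\le\Omega_k(\sqrt{V_N})$. Couple $\mu$ and $\mu_N$ optimally, and drive the two solutions by the same Brownian motion. By Lemma 10, their expected uniform distance is at most $C\,\mathcal W_1(\mu,\mu_N)$. The triangle inequality for the Wasserstein distance on path space gives the claim.

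(ii) By (3),
$$\mathcal W_1(\mu,p)\le\mathcal W_1(\mu,\operatorname{Law}X_T)+\mathcal W_1(\operatorname{Law}X_T,p)\le2\Delta_T+\tfrac12\mathcal W_1(\mu,p).$$

(iii) For the reversible model $(b^\circ,\sigma^\circ)$, Proposition 7 gives $\int r_x\,\mu(dx)=0$. Also $\|r_x\|_{\mathcal H^d}\le Cw(x)^2$. By independence,
$$\mathbb E\,V_N(b^\circ,\sigma^\circ)=\frac1N\int\|r_x\|_{\mathcal H^d}^2\,\mu(dx)=O(1/N).$$
Hence $V_N(b_N,\sigma_N)=O_P(1/N)$. With probability tending to one, $\int|x|^2d\mu_N\le L^2$. Under a fourth moment, Fournier and Guillin (2015, Theorem 1) give $\mathbb E\,\mathcal W_1(\mu,\mu_N)=O(N^{-1/\max(d,3)})$. This is of smaller order than $N^{-1/(d+2\nu+2)}$, so part (i) and Theorem 6(a) give the result. ∎
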